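\documentclass[conference]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[noadjust]{cite}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{example}{Example}
\newtheorem{rem}{Remark}

\newcommand{\F}{\mathbb{F}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\Rach}{R_{\mathrm{ach}}}

\begin{document}
\title{A Short Proof of the Rate Bounds for Multi-User Distributed
Computing of Linearly Separable Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider $L$ users who each want a linear combination of $K$
subfunctions, and servers that each compute at most $M$ subfunctions and
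reach at most $\Delta$ users. Schemes are linear, use no subpacketization,
and may employ any number of servers. Namboodiri, Peter, Malak, and Elia
showed that $\Delta\lceil L/\Delta\rceil\lceil K/(\Delta+M-1)\rceil$
messages suffice over any field, and that $LK/(\Delta+M-1)$ are necessary
in the worst case over the reals. The two bounds agree when $\Delta\mid L$
and $(\Delta+M-1)\mid K$. We give a short proof of each. Achievability
follows from regrouping one sum along a spanning set of columns, without
nullspaces, rank cases, or an invertibility argument. The converse follows
from a single demand matrix with algebraically independent entries. We also
recover their finite-field converse and, under the same assumptions as
theirs, their optimality gaps.
\end{abstract}

\section{Introduction}
When a computation is spread over servers of limited capacity, the partial
results must travel to the users who need them, and one would like to know
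how little communication suffices. We study this question for linearly
separable functions. There are $K$ subfunctions, and each of $L$ users asks
for a linear combination of their outputs. The coefficients form an
$L\times K$ demand matrix $\bD$. A server evaluates at most $M$
subfunctions and sends linear combinations of the results to at most
$\Delta$ users. The optimal rate $R^*$ is the number of messages needed for
the worst demand, when there is no subpacketization and no limit on the
number of servers.

The main result of Namboodiri, Peter, Malak, and Elia
\cite[Theorems 1 and 4]{multi} is that, over $\RR$,
\begin{equation}
\frac{LK}{\Delta+M-1}\le R^*\le
\Delta\left\lceil\frac{L}{\Delta}\right\rceil
\left\lceil\frac{K}{\Delta+M-1}\right\rceil ,
\label{eq:main}
\end{equation}
with the upper bound valid over every field. This determines $R^*$ over
$\RR$ when $\Delta\mid L$ and $(\Delta+M-1)\mid K$. Our purpose is to prove
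\eqref{eq:main} more simply, for all values of the parameters.

\subsection{Related Works}
Wan, Sun, Ji, and Caire \cite{WSJC} used nullspaces to design transmissions
for a single user in the presence of stragglers. Khalesi and Elia treated
the multi-user problem with covering codes \cite{KhE2} and with tilings of
the demand matrix \cite{KhE}. The works closest to ours are \cite{multi}
and its single-user predecessor \cite{single}, and we know of no proof of
\eqref{eq:main} other than that in \cite{multi}. That proof cuts $\bD$ into
blocks, modifies each block to have full rank, and selects a left null
vector for each server. It then shows by contradiction that these vectors
form an invertible matrix, so that the users can decode. Its converse
counts degrees of freedom and subtracts those due to rescaling.

Our tools are classical. Expressing a matrix through some of its own
columns is the idea of the column--row factorization; see Strang and Moler
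\cite{StM}. Lower bounds from algebraic independence go back to Motzkin and
Belaga; see \cite[Ch.~5]{BCS}. Bounding the dimension spanned by products
of matrix entries is the method of Shoup and Smolensky \cite{ShS}, which
Kumar and Volk \cite{KuV} also use for sparse matrix factorization.

\subsection{Our Contributions}
The bounds in Theorems~\ref{thm:ach}--\ref{thm:real} are those of
\cite{multi}, and we keep their numbering. What we contribute is in the
proofs, which use no result of \cite{multi} or \cite{single}.
\begin{itemize}
\item We prove the upper bound in \eqref{eq:main} over any field
(Theorem~\ref{thm:ach}). We keep the blocks of \cite{multi}, but choose the
decoder first: it consists of columns of the block itself. These columns
need only span the block, and need not be independent. One identity then
gives the task assignment, the messages, and the decoding rule, whatever
the rank or the shape of the block.
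\item We prove the lower bound in \eqref{eq:main} over $\RR$
(Theorem~\ref{thm:real}). One fixed demand defeats all cheaper schemes at
once. This makes the parameter count of \cite{multi} rigorous without
assigning a dimension to any set of matrices and without listing support
patterns.
\item For completeness, we prove the finite-field converse
(Theorem~\ref{thm:fin}) by applying the count of \cite{multi} to one message
at a time. For $L\le K\le q$, we deduce the optimality gap of $8$ over
$\F_q$, and the gap of $3$ under the divisibility conditions above
(Theorem~\ref{thm:gap}).
\end{itemize}

{\bf Notations.} We write $[n]=\{1,\dots,n\}$. A vector with at most $s$
non-zero entries is called $s$-sparse. Throughout,
\[
S\triangleq\Delta+M-1 .
\]

\section{System Model}
We use the model of \cite{multi}. Fix a field $\F$ and integers
$1\le M\le K$ and $1\le\Delta\le L$. Let $f_k$ be the output of the $k$-th
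subfunction, and let $\mathbf f=[f_1,\dots,f_K]^\intercal$.

\textit{Demand phase:} The users announce $\bD\in\F^{L\times K}$. User
$\ell$ wants the $\ell$-th entry of $\bD\mathbf f$.

\textit{Computing phase:} Knowing $\bD$, a master node gives each server at
most $M$ subfunctions to evaluate. It may use as many servers as it likes.

\textit{Communication phase:} Each server sends linear combinations of its
outputs, without splitting them, to a set of at most $\Delta$ users. Each
combination counts as one message. Every user must obtain its demand as a
linear combination of the messages it receives, for all values of
$\mathbf f$.

Suppose that there are $R$ messages. Write the $r$-th as
$\ba_r\mathbf f$, and let the column $\bc_r$ hold the coefficients that the
$L$ users apply to it. The scheme is correct exactly when
\begin{equation}
\bD=\sum_{r=1}^{R}\bc_r\ba_r ,
\label{eq:terms}
\end{equation}
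where each $\bc_r\in\F^{L\times1}$ is $\Delta$-sparse and each
$\ba_r\in\F^{1\times K}$ is $M$-sparse. We call such a product $\bc_r\ba_r$
a \emph{term}. Conversely, every sum \eqref{eq:terms} gives a scheme with
one server per term. Since the zero matrix is a term, the optimal rate
$R^*=R^*(K,L,M,\Delta)$ is the least $R$ such that every $\bD$ is a sum of
$R$ terms.

\section{Achievability Results}
This section proves the upper bound in \eqref{eq:main}.

\begin{thm}
\label{thm:ach}
Over any field, and for all $K,L,M,\Delta$,
\[
R^*\le\Rach\triangleq
\Delta\left\lceil\frac{L}{\Delta}\right\rceil
\left\lceil\frac{K}{S}\right\rceil .
\]
\end{thm}

\begin{proof}
Cut $\bD$ into $\lceil L/\Delta\rceil\lceil K/S\rceil$ blocks, each with at
most $\Delta$ rows and at most $S$ columns. Consider a block with row set
$\cU$ and columns $\bb_k\in\F^{|\cU|}$, $k\in\cJ$. It suffices to deliver
$\sum_{k\in\cJ}\bb_kf_k$ to the users in $\cU$ with at most $\Delta$
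messages, since each user can add up the contributions of its blocks.

The columns lie in a space of dimension at most $\Delta$, so some
$\min(\Delta,|\cJ|)$ of them, indexed by $\cY\subseteq\cJ$, span them all.
At most $S-\Delta=M-1$ columns remain. Write each remaining column as
$\bb_k=\sum_{y\in\cY}p_{y,k}\bb_y$. Then
\begin{equation}
\sum_{k\in\cJ}\bb_kf_k=
\sum_{y\in\cY}\bb_y
\underbrace{\Big(f_y+\sum_{k\in\cJ\setminus\cY}p_{y,k}f_k\Big)}_{x_y}.
\label{eq:regroup}
\end{equation}
Each $x_y$ involves at most $M$ subfunctions, so one server can compute it
and send it to the users in $\cU$. They decode from these $|\cY|\le\Delta$
messages by \eqref{eq:regroup}.
\end{proof}

For comparison, we apply \eqref{eq:regroup} to the block treated in
\cite[Example~1]{multi}.

\begin{example}
Let $\Delta=M=3$ and $\F=\F_{11}$, and take
\[
[\bb_1,\dots,\bb_5]=
\begin{bmatrix}1&1&1&1&1\\1&2&3&4&5\\1&4&9&5&3\end{bmatrix}.
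\]
Here $\bb_4=\bb_1+8\bb_2+3\bb_3$ and $\bb_5=3\bb_1+3\bb_2+6\bb_3$, so the
messages are
\begin{align*}
x_1&=f_1+f_4+3f_5,\\
x_2&=f_2+8f_4+3f_5,\\
x_3&=f_3+3f_4+6f_5.
\end{align*}
Each user reads its decoder from the first three entries of its own row.
The users thus output $x_1+x_2+x_3$, $x_1+2x_2+3x_3$, and $x_1+4x_2+9x_3$.
\end{example}

\begin{rem}
For a block of rank $\Delta$, the $x_y$ are the messages of \cite{multi} up
to non-zero scalars. Blocks of smaller rank, or with fewer than $\Delta$
columns, need separate treatment there. We avoid this by letting the chosen
columns be dependent. A basis would not suffice: for the $2\times3$
all-ones block with $\Delta=M=2$, a basis yields the message
$f_1+f_2+f_3$, which no server can compute, while $\cY=\{1,2\}$ allows the
messages $f_1+f_3$ and $f_2$.
\end{rem}

\section{Converse}
We treat finite fields first and then the reals. Both cases use two
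observations about \eqref{eq:terms}. First, a term has rank at most one, so
a demand of full rank gives
\begin{equation}
R^*\ge\min(L,K).
\label{eq:rank}
\end{equation}
This is the bound $R^*\ge L$ of \cite{multi}, where demands of rank $L$, and
hence $L\le K$, are assumed.\footnote{For $L>K$ the bound $R^*\ge L$ can
fail. If $K=M=1$ and $L=\Delta=2$, one message suffices.} Second, every
term $\bc\ba$ can be \emph{normalized} so that the first non-zero entry of
$\bc$ is $1$: move that entry into $\ba$ as a scalar factor, and write the
zero term with $\bc$ a standard basis vector and $\ba=\mathbf 0$.

\begin{thm}
\label{thm:fin}
Over $\F_q$, we have $R^*\ge\min(L,K)$ and
\begin{equation}
R^*\ge
\frac{LK}{\Delta+M+\log_q\binom{L}{\Delta}+\log_q\binom{K}{M}-\log_q(q-1)}.
\label{eq:fin}
\end{equation}
\end{thm}

\begin{proof}
The first bound is \eqref{eq:rank}. A normalized term has at most
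$\binom{L}{\Delta}q^\Delta/(q-1)$ choices for $\bc$ and at most
$\binom{K}{M}q^M$ choices for $\ba$. Each of the $q^{LK}$ demands is a sum
of $R^*$ terms, so
\[
q^{LK}\le
\left(\binom{L}{\Delta}\binom{K}{M}\frac{q^{\Delta+M}}{q-1}\right)^{R^*}.
\]
Taking logarithms gives \eqref{eq:fin}.
\end{proof}

\begin{cor}
Fix $K,L,M,\Delta$. For all sufficiently large $q$, we have $R^*\ge LK/S$
over $\F_q$, with equality if $\Delta\mid L$ and $S\mid K$.
\end{cor}

\begin{proof}
The right side of \eqref{eq:fin} tends to $LK/S$, so it eventually exceeds
$\lceil LK/S\rceil-1$, and $R^*$ is an integer. Theorem~\ref{thm:ach} gives
the equality.
\end{proof}

\begin{thm}[Optimality gap]
\label{thm:gap}
Over $\F_q$ with $L\le K\le q$, we have $R^*\le\Rach\le8R^*$. If also
$\Delta\mid L$ and $S\mid K$, then $\Rach\le3R^*$.
\end{thm}

\begin{proof}
Theorem~\ref{thm:ach} gives $R^*\le\Rach$. Since
$\binom{L}{\Delta}\le q^\Delta$, $\binom{K}{M}\le q^M$, and
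$\log_q(q-1)\ge0$, the bound \eqref{eq:fin} gives
\begin{equation}
R^*\ge\frac{LK}{2(S+1)}.
\label{eq:half}
\end{equation}
Under the divisibility conditions, $\Rach=LK/S$, which is at most $3R^*$ if
$S\ge2$. If $S=1$, a term has at most one non-zero entry, so the all-ones
demand needs $LK=\Rach$ terms.

In general, put $j=\lceil K/S\rceil$. Either $j=1$, or
\begin{align*}
2K&\ge2(j-1)S+2\\
&=j(S+1)+(j-2)(S-1)\ge j(S+1).
\end{align*}
As $\Delta\lceil L/\Delta\rceil\le2L$, it follows that
\begin{equation}
\Rach\le\max\left(2L,\frac{4LK}{S+1}\right).
\label{eq:round}
\end{equation}
This is at most $8R^*$ by \eqref{eq:rank} and \eqref{eq:half}.
\end{proof}

We now prove the lower bound in \eqref{eq:main}. Real numbers are
\emph{algebraically independent} if they satisfy no non-zero polynomial
with rational coefficients. Such numbers can be chosen one after another,
because each step excludes only countably many values.

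\begin{thm}
\label{thm:real}
Over $\RR$, and for all $K,L,M,\Delta$,
\[
R^*\ge\max\left(\min(L,K),\frac{LK}{S}\right).
\]
\end{thm}

\begin{proof}
By \eqref{eq:rank}, only $R^*\ge LK/S$ remains. Let the $m=LK$ entries
$d_1,\dots,d_m$ of $\bD$ be algebraically independent, and write $\bD$ as a
sum of $R^*$ normalized terms. Apart from the leading $1$, the two factors
of a term have at most $(\Delta-1)+M=S$ non-zero entries. Hence the $d_i$
are integer polynomials of degree at most two in some numbers
$z_1,\dots,z_p$, where $p\le SR^*$.

This forces $m\le p$. Indeed, for every positive integer $t$, the $t^m$
products $d_1^{e_1}\cdots d_m^{e_m}$ with $0\le e_i<t$ are linearly
independent over $\Q$. They lie in the $\Q$-span of the $(2mt)^p$ monomials
in $z_1,\dots,z_p$ with all exponents below $2mt$. So $t^m\le(2mt)^p$ for
all $t$, and therefore $LK=m\le p\le SR^*$.
\end{proof}

\begin{rem}
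Theorems~\ref{thm:ach} and~\ref{thm:real} prove \eqref{eq:main}. Over
$\RR$, they give $R^*=LK/S$ when $\Delta\mid L$ and $S\mid K$. For any
$L\le K$, the inequality \eqref{eq:round}, which does not involve the
field, gives $\Rach\le4R^*$. Moreover, the real matrices with algebraically
dependent entries lie in countably many zero sets of non-zero polynomials.
Thus Lebesgue-almost every demand needs at least $LK/S$ messages.
\end{rem}

\end{document}
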